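\documentclass[runningheads]{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Analysis of the Alternating Algorithm for Linear Arrow-Debreu Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chen, Lu and Lu proposed an algorithm for linear Arrow-Debreu markets that
alternates a projected gradient step on the payments with a distributed
optimization step. Their main theorem bounds the objective after $t$ iterations
with learning rate $\eta$ by $O(1/(\eta^2t))$. Besides boundedness assumptions,
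their proof uses a \emph{gap condition} that the statement omits: in every
iteration, the payments must be far from optimal for the current subproblem.
Under the same hypotheses, we prove the bound, with a constant eight times
smaller, by one chain of inequalities. A three-agent market shows that the
theorem is false without the gap condition. Finally, we modify the step on the
payments so that, given an upper bound on the prices of some equilibrium, the
stated rate holds for $\eta=O(t^{-2/5})$ with no gap condition.
\end{abstract}

\section{Introduction}

In an exchange market, agents sell the goods they own and spend the proceeds on
the goods they like. Prices are at \emph{equilibrium} when all agents can buy a
best affordable bundle and every good sells out \cite{arrow}. For linear
utilities it suffices to treat \emph{bijective} markets \cite{jain}, in which
agent $i$ owns the single unit of good $i$ and values a unit of good $j$ at
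$u_{ij}$. Devanur, Garg and V\'egh \cite{dgv} showed that the equilibria of such
a market, suitably scaled, are the minimizers of the convex function
\begin{equation}\label{eq:obj}
\Phi(\vb,\beta)=\sum_j p_j\log\frac{p_j}{\beta_j}-\sum_{ij}b_{ij}\log u_{ij}
\end{equation}
under linear constraints. Here $b_{ij}$ is what agent $i$ pays for good $j$,
$p_j=\sum_i b_{ij}$ is the price of that good, and $1/\beta_i$ bounds the utility
that agent $i$ can get per unit of money.

\subsubsection{The Theorem of Chen, Lu and Lu.}
The algorithm of \cite{cll} takes a projected gradient step in $\vb$ with $\beta$
frozen, and then lets each agent optimize her own $\beta_i$. Write
$\vy_t=(\vb_t,\beta_t)$ for its iterates and $\vy^*$ for an optimum. Theorem~2 of
\cite{cll} states that, for a learning rate $\eta=O(t^{-2/5})$,
\begin{equation}\label{eq:claim}
\Phi(\vy_t)-\Phi(\vy^*)\le\frac{2}{3\lambda\eta^2\gamma^2t},
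\end{equation}
where $\gamma$ and $\lambda$ bound the gradient and the Hessian in
$\vb$.\footnote{Everything we say about \cite{cll} concerns its arXiv text.}
The proof sums a recurrence over all iterations. That recurrence is derived only
when $\vb_s$ is suboptimal for the frozen $\beta_s$ by at least
$d\gamma\sqrt{6\lambda\eta}$, where $d$ is a diameter bound. We call this
requirement the \emph{gap condition}. It is explicit in the proof of the theorem,
but absent from its statement.

\subsection{Our Results: One Comparison per Iteration}

Most of the work in \cite{cll} goes into the progress of a projected step.
Lemmas~2, 4 and~5 there locate the projected point by comparing angles in several
triangles. We never locate it. It minimizes a quadratic upper bound on the
objective, so it is enough to evaluate that quadratic at one other feasible point.

\begin{itemize}
\item Under the gap condition and the standing assumptions of \cite{cll}, we
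prove (\ref{eq:claim}) with $1/12$ in place of $2/3$ (Theorem~\ref{thm:main}).
The proof, in Section~\ref{sec:conv}, has no trigonometry, no case distinction
and no recurrence to solve.
\item We do not prove (\ref{eq:claim}) for this algorithm without the gap
condition, because it is then false. In a market with three agents, the
algorithm has a non-equilibrium point that is fixed for every learning rate
(Proposition~\ref{pro:stall}).
\item The unconditional statement can be recovered by changing the step in $\vb$.
We subtract the current demand from the gradient and project onto a fixed
polytope, defined by an upper bound on the prices of some equilibrium. The last
iterate then satisfies (\ref{eq:claim}) whenever $\eta\le Ct^{-2/5}$, for a
suitable constant $C$ (Theorem~\ref{thm:repair}).
\end{itemize}
The first result does not depend on the other two.

\subsection{Related Work}

\subsubsection{Gradient methods.}
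We know of no proof of the theorem other than the one in \cite{cll}. The idea of
comparing a gradient step with a point on the segment towards a minimizer is not
ours: it appears in Nesterov's analysis of the composite gradient method
\cite{nesterov}, which is the closest earlier argument. There the function and
the domain are fixed, and the comparison yields a recurrence for the optimality
gap. Here both change in each iteration, and a single choice of the position on
the segment yields a constant decrease. For the modified algorithm, we pass from
averages to the last iterate by the argument of Shamir and Zhang \cite{shamir},
which we reproduce in full.

\subsubsection{Block coordinate methods.}
Beck and Tetruashvili \cite{beck} give convergence rates when the feasible set is
a product over the blocks. It is well known that block methods can stall when a
constraint couples the blocks; see \cite{hong}. Proposition~\ref{pro:stall} shows
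that this happens for the program of \cite{dgv}.

\subsubsection{Dynamics and computation for market equilibria.}
In Fisher markets, proportional response \cite{birnbaum} and t\^atonnement
\cite{cheung} can be viewed as descent methods. Our demand term is modeled on the
latter view, in which excess supply is a subgradient of a convex potential. In
linear exchange markets, proportional response converges in utilities and
allocations, although prices may cycle \cite{branzei}. Exact equilibria can be
computed in polynomial time \cite{jain}, and even in strongly polynomial time
\cite{garg}.

\section{Preliminaries}

Let $A=\{1,\dots,n\}$ be the set of agents and $E=\{ij:u_{ij}>0\}$. Sums and
minima involving a pair $ij$ range over pairs in $E$. Norms are Euclidean,
logarithms are natural, and $\Pi_{\cK}$ is the projection onto a closed convex
set $\cK$.

\subsection{Convex Program for Linear Bijective Markets}

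For $\vb\in\mathbb{R}^E$ let $p_j(\vb)=\sum_i b_{ij}$, and for
$\beta\in\mathbb{R}^n_{>0}$ define
\begin{align*}
\cB&=\Big\{\vb\ge0:\ \sum_j b_{ij}=p_i(\vb)\ge1\text{ for all }i\in A\Big\},\\
\cS_\beta&=\{\vb\in\cB:\ u_{ij}\beta_i\le p_j(\vb)\text{ for all }ij\in E\}.
\end{align*}
The program minimizes (\ref{eq:obj}) over the pairs $\vy=(\vb,\beta)$ with
$\vb\in\cS_\beta$. Its objective is jointly convex, because $p\log(p/\beta)$ is
jointly convex for $p,\beta>0$.

\begin{theorem}[Theorem 1 of \cite{dgv}]\label{thm:dgv}
The program is feasible exactly when every one-vertex strongly connected
component of $(A,E)$ carries a loop. In that case its minimum is $0$, and every
minimizer gives an equilibrium with prices $p_j$ and allocations $b_{ij}/p_j$.
\end{theorem}

We assume feasibility and fix a minimizer $\vy^*=(\vb^*,\beta^*)$. As in
\cite{cll}, the analysis uses this theorem only through $\Phi(\vy^*)=0$.

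\section{Alternating Algorithm}

Write $\phi_s=\Phi(\cdot,\beta_s)$ and $\cK_s=\cS_{\beta_s}$. Starting from a
feasible $\vy_0$, the algorithm of \cite{cll} repeats two steps, both of which
preserve feasibility.

\begin{algorithm}[ht]
\caption{Alternating algorithm of \cite{cll}}\label{alg:cll}
\begin{algorithmic}[1]
\STATE $\vb_{s+1}=\Pi_{\cK_s}(\vb_s-\eta\nabla\phi_s(\vb_s))$.
\STATE Each agent $i$ sets $\beta_{s+1}(i)=\min_j p_j(\vb_{s+1})/u_{ij}$.
\end{algorithmic}
\end{algorithm}

Let $\lambda>0$ satisfy $\nabla^2\phi_s\preceq\lambda I$ on $\cK_s$ for all $s$.
As observed in \cite{cll}, one can take $\lambda=n$; the computation is in the
appendix.

\begin{proposition}\label{pro:hessian}
On $\cB$ we have $0\preceq\nabla^2\phi_s\preceq nI$.
\end{proposition}

Let $\vq_s$ minimize $\phi_s$ over $\cK_s$. Such a point exists because $\cK_s$
is closed and $p\log p$ grows superlinearly. Our \emph{standing assumptions} are
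that, for constants $d,\gamma>0$ and all iterations $s$ considered,
\begin{equation}\label{eq:standing}
\Phi(\vy_0)\le1,\qquad \|\vq_s-\vb_s\|\le d,\qquad
\|\nabla\phi_s(\vb_s)\|\le\gamma,\qquad 0<\eta\le\frac{\lambda d^2}{\gamma^2}.
\end{equation}
They follow from the assumptions in Section~3 of \cite{cll}, which has the same
restriction on $\eta$ and requires the other three bounds on the whole
domain.\footnote{Since $\cS_\beta$ is unbounded, those global bounds presuppose
a truncation of the domain, such as a cap on the prices. The assumptions
(\ref{eq:standing}) need no truncation, and our proof is the same with a cap.}
The \emph{gap condition} at iteration $s$ is
\begin{equation}\label{eq:gap}
\phi_s(\vb_s)-\phi_s(\vq_s)\ \ge\ \varepsilon:=d\gamma\sqrt{6\lambda\eta}.
\end{equation}

\subsection{Convergence under the Gap Condition}\label{sec:conv}

We show that each iteration lowers the objective by a fixed amount, and then add
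up these amounts.

\begin{lemma}\label{lem:step}
If (\ref{eq:standing}) and (\ref{eq:gap}) hold at iteration $s$ of
Algorithm~\ref{alg:cll}, then
$\Phi(\vy_{s+1})\le\Phi(\vy_s)-3\lambda\eta^2\gamma^2$.
\end{lemma}

\begin{proof}
Put $\vg=\nabla\phi_s(\vb_s)$, $\vv=\vq_s-\vb_s$ and
$\theta=\eta\varepsilon/d^2$. By (\ref{eq:gap}), convexity and Cauchy--Schwarz,
\begin{equation}\label{eq:slope}
\varepsilon\le-\langle\vg,\vv\rangle\le\gamma d.
\end{equation}
Hence $6\lambda\eta\le1$, and
$\theta^2=6\lambda\eta^3\gamma^2/d^2\le6(\lambda\eta)^2\le1$. In particular
$\vb_s+\theta\vv\in\cK_s$.

The quadratic
\[
M(\vz)=\langle\vg,\vz-\vb_s\rangle+\frac{\|\vz-\vb_s\|^2}{2\eta}
\]
differs from $\|\vz-(\vb_s-\eta\vg)\|^2/(2\eta)$ by a constant, so the projection
$\vb_{s+1}$ minimizes $M$ over $\cK_s$. Also, $\vb_{s+1}\in\cK_s$ gives
$\beta_{s+1}\ge\beta_s$. Therefore
\begin{align*}
\Phi(\vy_{s+1})-\Phi(\vy_s)
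&\le\phi_s(\vb_{s+1})-\phi_s(\vb_s)
  &&\text{($\Phi$ decreases in $\beta$)}\\
&\le M(\vb_{s+1})
  &&\text{(Taylor's theorem, $\lambda\le1/\eta$)}\\
&\le M(\vb_s+\theta\vv)
  &&\text{($\vb_{s+1}$ minimizes $M$)}\\
&\le-\theta\varepsilon+\frac{\theta^2d^2}{2\eta}
 =-\frac{\eta\varepsilon^2}{2d^2}=-3\lambda\eta^2\gamma^2
  &&\text{(by (\ref{eq:slope}) and $\|\vv\|\le d$),}
\end{align*}
as claimed. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $t\ge1$. If (\ref{eq:standing}) and the gap condition (\ref{eq:gap}) hold at
iterations $0,\dots,t-1$ of Algorithm~\ref{alg:cll}, then
\[
\Phi(\vy_t)-\Phi(\vy^*)\ \le\ 1-3\lambda\eta^2\gamma^2t
\ \le\ \frac{1}{12\lambda\eta^2\gamma^2t}.
\]
In particular, (\ref{eq:claim}) holds.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:step} over $s<t$, using $\Phi(\vy_0)\le1$ and $\Phi(\vy^*)=0$.
The second inequality is $1-x\le1/(4x)$ for $x>0$. \qed
\end{proof}

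The restriction $\eta=O(t^{-2/5})$ was not needed. The linear bound also shows
what the theorem really says. Since $\Phi\ge0$, the gap condition can last for at
most $1/(3\lambda\eta^2\gamma^2)$ iterations, and in that range the right side of
(\ref{eq:claim}) exceeds $1$. The useful conclusion is thus a bound on the time
to reach payments that are $\varepsilon$-optimal \emph{for the current} $\beta$.
We show next that such a point need not be close to optimal for the whole
program.

\subsection{The Gap Condition Cannot Be Dropped}

\begin{proposition}\label{pro:stall}
Let $0<c\le1$, and consider the market and starting point
\[
(u_{ij})=\begin{pmatrix}1&e^{-c}&e^{-c}\\1&e^{-c}&e^{-c}\\1&1&1\end{pmatrix},
\qquad
\vb_0=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix},
\qquad \beta_0=(1,1,1).
\]
For every $\eta>0$ and every $t$, Algorithm~\ref{alg:cll} has $\vy_t=\vy_0$ and
$\Phi(\vy_t)-\Phi(\vy^*)=c$.
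\end{proposition}

\begin{proof}
All prices equal $1$, so $\vy_0$ is feasible and $\Phi(\vy_0)=-\log u_{22}=c$.
The gradient $\vg=\nabla\phi_0(\vb_0)$ has entries $1-\log u_{ij}$. Take
$\vz\in\cK_0$. Its row sums $r_i$ and column sums $p_j$ are at least $1$, so
\begin{align*}
\langle\vg,\vz\rangle
&=p_1+p_2+p_3+c\,(r_1+r_2-z_{11}-z_{21})\\
&\ge(1-c)p_1+p_2+p_3+c\,(r_1+r_2)\ \ge\ 3+c\ =\ \langle\vg,\vb_0\rangle.
\end{align*}
Thus $\langle\vg,\vz-\vb_0\rangle\ge0$ on $\cK_0$, which means that $\vb_0$ is
the projection of $\vb_0-\eta\vg$. Step~2 then returns $\beta_0$, since the
largest utility in each row is $1$. \qed
\end{proof}

For $\eta=Ct^{-2/5}$ with any constant $C>0$, the right side of (\ref{eq:claim})
tends to $0$ while the left side stays at $c$. So (\ref{eq:claim}) fails for
large $t$.

The global boundedness assumptions of \cite{cll} do not exclude this example.
Take $c=1/8$ and add the constraints $p_j\le e^c$ and $\beta_i\ge1$. The feasible
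set becomes compact, so its diameter and the gradients are bounded, and
$0\le\Phi\le6ce^c<1$ on it. It contains both $\vy_0$ and the optimum
$\vb^*=\mathrm{diag}(e^c,1,1)$, $\beta^*=(e^c,e^c,1)$, and the proof above is
unchanged. That proof also makes no use of the equations $r_i=p_i$, which belong
to the program but are left out of the displayed definition of $\cS_\beta$ in
\cite{cll}.

\subsection{Convergence of a Modified Algorithm}

In the example, raising $p_1$ would allow $\beta_1$ and $\beta_2$ to rise, but a
step with $\beta$ frozen does not see this gain. We now account for it. For
$\vb\in\cB$ put
\[
\beta_i(\vb)=\min_j\frac{p_j(\vb)}{u_{ij}},\qquad F(\vb)=\Phi(\vb,\beta(\vb)).
\]
Then $F\ge0$, and $F(\vb^*)=0$ because $\beta(\vb^*)\ge\beta^*$. Let $k(i)$ be
the first good attaining the minimum for agent $i$, and define
\[
D_j(\vb)=\sum_{i:\,k(i)=j}\frac{p_i(\vb)}{p_j(\vb)},\qquad
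g_{ij}(\vb)=1+\log\frac{p_j(\vb)}{u_{ij}\beta_j(\vb)}-D_j(\vb).
\]
Here $D_j$ is the demand for good $j$ when every agent $i$ spends her income on
$k(i)$, and $\vg(\vb)$ is the gradient used by Algorithm~\ref{alg:cll} minus
this demand.

Suppose that a number $P\ge\max_jp_j(\vb^*)$ is given, and let
$\cK=\{\vb\in\cB:p_j(\vb)\le P\text{ for all }j\}$. In this subsection, $d>0$
bounds the diameter of $\cK$ and $\gamma>0$ bounds $\|\vg(\vb)\|$ on $\cK$. Such
constants exist because all prices lie in $[1,P]$. The algorithm starts from any
$\vb_0\in\cK$, with $\beta_0=\beta(\vb_0)$.

\begin{algorithm}[ht]
\caption{Alternating algorithm with a demand term}\label{alg:new}
\begin{algorithmic}[1]
\STATE $\vb_{s+1}=\Pi_{\cK}(\vb_s-\eta\,\vg(\vb_s))$.
\STATE Each agent $i$ sets $\beta_{s+1}(i)=\min_j p_j(\vb_{s+1})/u_{ij}$ and
reports the good $k(i)$.
\end{algorithmic}
\end{algorithm}

Step~1 still moves only $\vb$, and Step~2 is still distributed. Every
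$\vy_s=(\vb_s,\beta_s)$ is feasible, with $\Phi(\vy_s)=F(\vb_s)$. The next lemma
says that Algorithm~\ref{alg:new} is the projected subgradient method for $F$.

\begin{lemma}\label{lem:subgradient}
For all $\vb,\vz\in\cB$ we have $F(\vz)-F(\vb)\ge\langle\vg(\vb),\vz-\vb\rangle$.
\end{lemma}

\begin{proof}
Let $p,\beta,k,D$ refer to $\vb$, and $p',\beta'$ to $\vz$. Since $\Phi$ is
jointly convex and $\partial\Phi/\partial\beta_i=-p_i/\beta_i$,
\[
F(\vz)-F(\vb)\ge\langle\nabla_{\vb}\Phi(\vb,\beta),\vz-\vb\rangle
-\sum_ip_i\Big(\frac{\beta'_i}{\beta_i}-1\Big).
\]
The choice of $k(i)$ gives $\beta'_i/\beta_i\le p'_{k(i)}/p_{k(i)}$. So the last
sum is at most $\sum_jD_j(p'_j-p_j)=\sum_{ij}D_j(z_{ij}-b_{ij})$. \qed
\end{proof}

\begin{theorem}\label{thm:repair}
With $P$, $d$ and $\gamma$ as above, Algorithm~\ref{alg:new} satisfies, for all
$\eta>0$ and $t\ge1$,
\begin{equation}\label{eq:last}
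\Phi(\vy_t)-\Phi(\vy^*)\le\frac{d^2}{2\eta t}+\frac{\eta\gamma^2}{2}(2+\log t).
\end{equation}
Consequently, for $\eta\le Ct^{-2/5}$ with $C$ constant, its iterates satisfy
(\ref{eq:claim}) for all sufficiently large $t$. They do so for all $t\ge1$ if
$3\lambda\gamma^2(Cd^2+5C^3\gamma^2)\le4$.
\end{theorem}

\begin{proof}
We follow \cite{shamir}. For $\vz\in\cK$, Lemma~\ref{lem:subgradient} and the
nonexpansiveness of $\Pi_{\cK}$ give
\[
\|\vb_{s+1}-\vz\|^2\le\|\vb_s-\vz\|^2-2\eta\,(F(\vb_s)-F(\vz))+\eta^2\gamma^2.
\]
For $0\le m\le t$ let $a_m$ be the mean of $F(\vb_{t-m}),\dots,F(\vb_t)$. Summing
over $s=t-m,\dots,t$ yields
\[
a_m-F(\vz)\le\frac{\|\vb_{t-m}-\vz\|^2}{2\eta(m+1)}+\frac{\eta\gamma^2}{2}.
\]
With $m=t$ and $\vz=\vb^*$, this gives $a_t\le d^2/(2\eta t)+\eta\gamma^2/2$.
With $m\ge1$ and $\vz=\vb_{t-m}$, it gives
\[
a_{m-1}-a_m=\frac{a_m-F(\vb_{t-m})}{m}\le\frac{\eta\gamma^2}{2m}.
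\]
Adding these inequalities proves (\ref{eq:last}), since $a_0=\Phi(\vy_t)$ and
$\sum_{m=1}^t1/m\le1+\log t$.

If $\eta\le Ct^{-2/5}$, then (\ref{eq:last}) implies
\[
2\eta^2t\,\Phi(\vy_t)\le Cd^2t^{-2/5}+C^3\gamma^2t^{-1/5}(2+\log t).
\]
Inequality (\ref{eq:claim}) asks that the left side be at most
$4/(3\lambda\gamma^2)$. The right side tends to $0$, and it never exceeds
$Cd^2+5C^3\gamma^2$ because $2+\log t\le5t^{1/5}$. \qed
\end{proof}

For $\eta=\Theta(t^{-2/5})$, the bound (\ref{eq:last}) is $O(t^{-2/5}\log t)$,
whereas (\ref{eq:claim}) is $O(t^{-1/5})$. Taking $\eta=\Theta(t^{-1/2})$
improves it to $O(t^{-1/2}\log t)$. The hidden constants depend on the market and
on $P$.

\section{Future Work}

Both algorithms project the whole payment vector, which is a centralized
operation. It would be useful to obtain a rate like (\ref{eq:last}) from updates
that each agent performs alone, and with a milder dependence on the range of
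equilibrium prices. We also do not know how to describe the markets and starting
points for which Algorithm~\ref{alg:cll} does converge to an equilibrium.

\appendix
\section{Proof of Proposition~\ref{pro:hessian}}

Up to linear terms, $\phi_s$ equals $\sum_jp_j\log p_j$. Hence, for
$\vb\in\cB$ and $\vv\in\mathbb{R}^E$,
\[
0\le\vv^\top\nabla^2\phi_s(\vb)\,\vv
=\sum_j\frac{1}{p_j(\vb)}\Big(\sum_iv_{ij}\Big)^2\le n\|\vv\|^2,
\]
by $p_j(\vb)\ge1$ and Cauchy--Schwarz. \qed

\end{document}
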